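# Secure Data Reconstruction from Attacked Offline Data: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of an attacked trajectory of an unknown linear system when the offline record that represents the system is attacked too. We assume that the plant is controllable, that its number of inputs $m$ and its order $n$ are known, and that the true record, of length $T$, is generic. Two scenarios are treated. In the first, $s$ offline entries and $k\ge1$ online entries are false. Under the redundancy condition that is already needed with clean offline data, the largest tolerable $s$ is $T/2-O(1)$. If, in addition, every channel is determined by the others and $T$ exceeds an explicit bound, recovery is guaranteed if and only if $2s\le T-m-n$. In the second scenario, $k$ of the $q$ channels are false at every time step, offline and online, and the attacked channels may move. For generic plants of sufficiently high order and online horizons of at least $n$ steps, every $k$ that is tolerable with a known model remains tolerable, provided that no channel is attacked too often offline. The critical fraction of time is $1/2$ if $4k<q$ and $1/4$ if $4k\ge q$. For fixed plant dimensions and horizon, the exact threshold and both fractions are attained in time polynomial in $T$. We also prove a small-noise error bound in the first scenario.

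*Index Terms:* secure data reconstruction, data poisoning, behavioral systems.

## I. Introduction

False sensor and actuator data can be corrected if the plant has enough redundancy. For a known model, this is well understood for fixed sensor attacks [2], moving sensor attacks [3], and joint sensor and actuator attacks [4]. A behavioral treatment is given in [5]. The associated decoding problem is NP-hard in general [6].

Yan, Markovsky, and Lygeros [1] replaced the model by the Hankel matrix of an offline trajectory, using the fundamental lemma [7], [8]. Their main theorem recovers an online trajectory with $k$ false entries if deleting any $2k$ rows preserves the rank of this matrix. They also prove an analogue for $k$ fixed channels. Both results assume an attack-free offline record, which is described in [1, Section III] as necessary for recovery.

Shinohara, Sandberg, and Johansson [9] subsequently proved that arbitrary poisoning of whole offline output channels cannot be detected from the record. They repair the record by using protected inputs, protected outputs, and attack-free online measurements, and leave simultaneous offline and online attacks for future work. Related identification results concern finite impulse response systems with clean inputs [10], attacks on the state equation [11], and error bounds for state measurements corrupted at times chosen independently of the data [12]. Methods for missing samples [13], [14] know where the defects are.

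Here we remove the assumption of clean offline data. No channel or time interval is protected, and the adversary knows the plant and all data. Note that $\lfloor T/L\rfloor$ false entries already suffice to corrupt every column of a Hankel matrix of depth $L$. For controllable plants with known $m,n$ and generic offline trajectories, our contributions are the following.

1) The conclusion of [1, Theorem 1] holds, under the same redundancy condition, with $T/2-O(1)$ false offline entries. If $k\ge1$, no single channel is critical, and the record is long enough, the exact threshold is $2s\le T-m-n$ (Theorem 1 and Proposition 1).

2) We allow $k$ false channels at every time step and give conditions under which the plant and both trajectories are recovered (Theorem 2). For generic plants of high order and $L\ge n$, this covers the whole model-based range $2k<q-m$. The fraction of the record during which a channel may be attacked drops from $1/2$ to $1/4$ at $4k=q$ (Corollary 1).

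3) For fixed $q,n,L$, we attain the exact threshold and both fractions in time polynomial in $T$ (Theorem 3). We also show that recovery from $T/2-O(1)$ false entries is stable under small noise (Theorem 4).

The proofs use dimension counting, as in matrix rigidity [15] and generic matrix completion [16], [17]. They also use short trajectories related to minimal bases [18] and a counting argument of Johnson type [19]. The additional step is to show that time invariance leaves very few competing plants.

Section II collects preliminaries. Sections III and IV analyze the two scenarios. Section V treats computation and noise, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

Fix $n\ge1$ and $q>m\ge1$, and put $p=q-m$ and $N=(n+q)(n+m)$. For $\theta=(A,B,C,D)\in\mathbb R^N$, let $\mathscr B_\theta$ be the set of signals $w$ generated by

$$x(t+1)=Ax(t)+Bu(t),\qquad w(t)=Cx(t)+Du(t),\tag{1}$$

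where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $w(t)\in\mathbb R^q$. The $q$ components of $w$ are the *channels*. They comprise the physical inputs and outputs, and no partition is assumed known. The class $\mathscr M=\{\mathscr B_\theta:\theta\in\mathbb R^N\}$ contains all linear time-invariant systems with at most $m$ inputs and order at most $n$.

We write $\mathscr B_\theta|_h$ for the trajectories of length $h$. This space is parametrized by $x(1),u(1),\dots,u(h)$, so

$$\dim\mathscr B_\theta|_h\le mh+n.\tag{2}$$

Every window of length $h$ of a trajectory lies in $\mathscr B_\theta|_h$. Inclusions between systems refer to all finite restrictions.

**Standing assumptions.** The plant $\mathscr B$ is controllable, has $m$ inputs and order $n$, and is represented by (1) with $(A,B)$ controllable. The online horizon $L\ge1$ is at least its lag, and $T\ge L$.

For the plant, equality holds in (2) whenever $h$ is at least the lag, which is at most $n$ [8]. Hence each $v\in\mathscr B|_h$ with $h\ge L$ determines its signal $z_v=(x,u)$ linearly.

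Let $[T]=\{1,\dots,T\}$. We denote by $\|v\|_0$ the number of nonzero entries of $v$ and by $\|v\|$ its Euclidean norm. For a set $E$ of channel–time pairs, $\mathbb R^E$ is the space of signals supported in $E$.

**Lemma 1.** *The following statements hold.*

1. *For any $\theta$ and any number of channels, a signal of length $h>n$ lies in $\mathscr B_\theta|_h$ if all its windows of length $n+1$ lie in $\mathscr B_\theta|_{n+1}$.*
2. *If $\mathscr B'\in\mathscr M$ and $\mathscr B\subseteq\mathscr B'$, then $\mathscr B'=\mathscr B$.*
3. *Every finite solution $z$ of the plant extends to a solution on $\mathbb Z$ that vanishes in the far past. Solutions prescribed on finitely many intervals separated by at least $n$ steps have a common extension.*
4. *Let $r$ be a linear function of $h$ consecutive samples of $z$ that does not vanish on all solutions of the plant. Then its values on the $T-h+1$ windows of a solution of length $T$ can be prescribed arbitrarily.*

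*Proof.* 1) Let $V_j$ be the space of states from which some input gives $w=0$ for $j$ steps. These spaces decrease, and $V_{j+1}$ is determined by $V_j$. Thus $V_n=V_{n+1}$. Suppose that a trajectory overlaps another one, of length $n+1$, in its last $n$ samples. Their states at the start of the overlap differ by an element of $V_n=V_{n+1}$. The second trajectory can therefore be generated from the state of the first. Induction on $h$ proves the claim.

2) Compare dimensions in (2) for $h\ge L$.

3) Any state can be steered to any other in $n$ or more steps.

4) Extend a solution on which $r$ is nonzero as in 3). The sequence of values of $r$ has a first nonzero term. Its shifts form a triangular spanning family. ∎

A property holds for *generic* points of a vector space if it holds outside a proper algebraic subset. A record in $\mathscr B|_T$ is generic with probability one if its initial state and inputs have a joint density. This is the case if independent Gaussian inputs are applied from $n$ steps before recording starts.

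We use standard facts on semialgebraic sets [20, Sections 2.8 and 9.3]. Semialgebraic maps do not increase dimension, and Euclidean and Zariski closures preserve it. The dimension of a family is at most that of its base plus that of its largest fiber.

**Lemma 2.** *Let $(Z_a)$ be a semialgebraic family of affine subspaces of a vector space $X$, indexed by a set of dimension at most $d$. If every $Z_a$ has codimension at least $d+1$, then a generic point of $X$ lies in no $Z_a$.*

*Proof.* The set $\{(a,v):v\in Z_a\}$ has dimension at most $\dim X-1$. The same holds for the Zariski closure of its projection to $X$. ∎

All families below are semialgebraic by the Tarski–Seidenberg theorem. There are finitely many choices of supports, channels, and intervals, so one exceptional set serves for all of them. In particular, the attack may depend on the record.

## III. Entry-Attacked Scenario

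### A. Entry-attacked model

Let $\bar w_d\in\mathscr B|_T$ and $\bar w\in\mathscr B|_L$ be the true offline and online trajectories. We receive $w_d$ and $w$ with

$$\|w_d-\bar w_d\|_0\le s,\qquad \|w-\bar w\|_0\le k.$$

The locations and values of the false entries are arbitrary. The setting of [1] is $s=0$.

### B. A brute force algorithm

We look for any explanation of the data within the budgets:

$$\begin{aligned}\text{find}\quad&\mathscr B'\in\mathscr M,\quad\tilde w_d\in\mathscr B'|_T,\quad\tilde w\in\mathscr B'|_L\\ \text{s.t.}\quad&\|w_d-\tilde w_d\|_0\le s,\quad\|w-\tilde w\|_0\le k.\end{aligned}\tag{3}$$

**Algorithm 1.**

1. Enumerate all pairs of offline and online supports within the budgets.
2. For each pair, decide whether (1), with a common $\theta$, can match both received signals outside these supports.
3. Return the first solution found.

Step 2 is a system of real polynomial equations, for which a solution can be computed if one exists [21]. Since the truth is feasible, the algorithm always returns a solution of (3).

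### C. Performance analysis

**Condition 1.** Every nonzero $v\in\mathscr B|_L$ satisfies $\|v\|_0>2k$.

For a clean, persistently exciting record, this is exactly [1, Condition 1]. It is necessary even if the plant is known. The exact threshold also uses the following condition, which says that no single channel is critical.

**Condition 2.** No nonzero $v\in\mathscr B|_L$ is supported on one channel.

We first bound the distance from a generic record to other systems. Concatenations of trajectories are allowed for later use in Section V.

**Lemma 3.** *For generic $\bar w_d$, the following holds. Let $\pi$ delete at most one channel, and let $\mathscr B'\in\mathscr M$ satisfy $\pi\mathscr B\not\subseteq\pi\mathscr B'$. If a signal $w'$ on an interval $I\subseteq[T]$ is a concatenation of $b$ trajectories of $\mathscr B'$, then*

$$\|\pi(w'-\bar w_d|_I)\|_0>|I|-bn-q(n+1).\tag{4}$$

*Proof.* By Lemma 1.1, some unit vector $r$ annihilates $\pi\mathscr B'|_{n+1}$ but not $\pi\mathscr B|_{n+1}$. Let $R_r$ list the values of $r\circ\pi$ on all windows of length $n+1$ that lie inside one piece. There are at least $|I|-bn$ such windows, and $R_r$ is surjective on $\mathscr B|_T$ by Lemma 1.4.

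Let $E$ be the support of $\pi(w'-\bar w_d|_I)$. Since $R_rw'=0$, we have $R_r\bar w_d\in R_r\mathbb R^E$. This confines $\bar w_d$ to a subspace of codimension at least $|I|-bn-|E|$. If (4) fails, the codimension is at least $q(n+1)$. But $r$ ranges over a set of dimension less than $q(n+1)$, so Lemma 2 applies. ∎

The next lemma gives the exact distance. Its main point is that a nearby competitor can differ from the plant in only one row of $[C\ D]$.

**Lemma 4.** *Suppose that Conditions 1 and 2 hold with $k\ge1$, and that $\bar w_d$ is generic. Let $\mathscr B'\in\mathscr M$ with $\mathscr B'\ne\mathscr B$. Let $w'$, of length $T$, be a concatenation of $b$ trajectories of $\mathscr B'$, each of length at least $2L$. If $T\ge qbn+q^2(n+1)$, then*

$$\|w'-\bar w_d\|_0>T-m-n.$$

*Proof.* Suppose that the support $E$ of $w'-\bar w_d$ satisfies $|E|\le T-m-n$.

*Step 1: the systems agree outside one channel.* Let $i$ be a channel containing the most elements of $E$, and let $\pi$ delete it. The set $E_0$ of remaining elements has size

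$$a:=|E_0|\le(1-1/q)T\le T-bn-q(n+1).$$

Lemma 3 gives $\pi\mathscr B\subseteq\pi\mathscr B'$. By Condition 2, $\pi$ is injective on $\mathscr B|_h$ for $h\ge L$. Hence

$$mh+n=\dim\pi\mathscr B|_h\le\dim\pi\mathscr B'|_h\le\dim\mathscr B'|_h\le mh+n.$$

Thus $\pi$ is also injective on $\mathscr B'|_h$, and there is a unique linear bijection $\phi:\mathscr B|_h\to\mathscr B'|_h$ with $\pi\phi(v)=\pi v$. By uniqueness, $\phi$ commutes with restriction to windows of length at least $L$.

*Step 2: the form of $\phi$.* Take $v\in\mathscr B|_{2L-1}$ with $z_v(L)=0$. The state then vanishes at times $L$ and $L+1$. Therefore $v=v_-+v_+$, where $v_-$ and $v_+$ are plant trajectories vanishing on $[L,2L-1]$ and $[1,L]$, respectively. Their images under $\phi$ vanish on the same windows, so $\phi(v)(L)=0=v(L)$.

It follows that $\phi(v)(L)-v(L)$ is a linear function of $z_v(L)$ on $\mathscr B|_{2L-1}$. By Lemma 1.3, any sample of any trajectory is the center of such a window. Hence there is a row vector $f$ of length $m+n$ such that

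$$\phi(v)(t)=v(t)+\mathbf e_i\,fz_v(t)\quad\text{for all }t,\tag{5}$$

where $\mathbf e_i$ is the $i$th unit vector. Since $\mathscr B'\neq\mathscr B$, we have $f\ne0$.

*Step 3: counting parameters.* Let $U$ be the space of concatenations $\delta$ of plant trajectories, with the same cut points as $w'$, such that $\pi\delta\in\mathbb R^{E_0}$. On each piece, $w'=\phi(\bar w_d+\delta)$ for some $\delta\in U$. As $\pi$ is injective on $U$, we have $\dim U\le a$.

We claim that $\dim U\le a-1$ if $a\ge1$. Otherwise, some $\delta'\in U$ has exactly one nonzero entry outside channel $i$, say at time $t_0$. Its piece contains the $L$ times just before $t_0$ or the $L$ times just after it. By Condition 2, $\delta'$ vanishes at these times. A window of length $L$ ending or starting at $t_0$ then has one or two nonzero entries. This contradicts Condition 1.

Let $S=\{t\in[T]:(i,t)\notin E\}$. Then $|S|=T-|E|+a\ge m+n+a$, and (5) gives

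$$fz_{\bar w_d}(t)=-\delta_i(t)-fz_\delta(t),\qquad t\in S.$$

For fixed $f\neq0$ and $\delta$, Lemma 1.4 shows that these equations define an affine subspace of $\mathscr B|_T$ of codimension $|S|$. If $a\ge1$, the pair $(f,\delta)$ has at most $m+n+a-1$ parameters. If $a=0$, then $\delta=0$ and we may normalize $f$, which leaves $m+n-1$ parameters. Lemma 2 excludes both cases. ∎

**Theorem 1.** *Suppose that Condition 1 holds and that $\bar w_d$ is generic. Assume one of the following:*

*(a) $2s\le T-n-q(n+1)$;*

*(b) $k\ge1$, Condition 2 holds, $T\ge\max\{2L,\,2q^2(n+1)\}$, and*

$$2s\le T-m-n.\tag{6}$$

*Then, for every $\bar w\in\mathscr B|_L$ and every admissible attack, each solution of (3) satisfies $\mathscr B'=\mathscr B$ and $\tilde w=\bar w$.*

*Proof.* We have $\|\tilde w_d-\bar w_d\|_0\le2s$. In case (a), Lemma 3 with $b=1$ and no deleted channel gives $\mathscr B\subseteq\mathscr B'$, and Lemma 1.2 gives equality. In case (b), apply Lemma 4 with $b=1$. In both cases, $\tilde w-\bar w$ lies in $\mathscr B|_L$ and has at most $2k$ nonzero entries. It vanishes by Condition 1. ∎

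The bound (6) cannot be improved by even one entry. The construction below sharpens the modification of an output row used in [9, Proposition 1].

**Proposition 1.** *Suppose that Condition 1 holds with $k\ge1$ and that $2s>T-m-n$. For every $\bar w_d\in\mathscr B|_T$, there are an online trajectory and an admissible attack for which (3) has a solution with $\mathscr B'\ne\mathscr B$ and $\tilde w\ne\bar w$.*

*Proof.* Choose $f\ne0$ that annihilates the first $\min\{T,m+n-1\}$ samples of $z_{\bar w_d}$. Obtain $\mathscr B'$ by adding $f$ to the first row of $[C\ D]$. With the same state and input, it generates a record that differs from $\bar w_d$ in at most $2s$ entries. Changing half of these entries, rounded either way, gives a signal $w_d$ within distance $s$ of both records.

By Lemma 1.4, some $\bar w\in\mathscr B|_L$ has $fz_{\bar w}(t)=0$ for $t<L$ and $fz_{\bar w}(L)\ne0$. The corresponding $\tilde w\in\mathscr B'|_L$ differs from $\bar w$ in exactly one entry, so it is feasible for $w=\bar w$. Condition 1 implies $\tilde w\notin\mathscr B|_L$. ∎

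**Remark 1.** No other decoder avoids this obstruction by exploiting genericity. Fix $(A,B)$ and vary the first row of $[C\ D]$ in a small ball, which preserves the conditions. For each offline initial state and input, a decoder can resist all attacks for at most one row on each line parallel to $f$. By Fubini's theorem, a Borel measurable decoder is therefore defeated for almost every row and record.

**Remark 2.** Taking $w_d=w$, $T=L$, and $s=k$ in case (a) shows that a generic online trajectory can be recovered with no offline data if Condition 1 holds and $L\ge2k+n+q(n+1)$. On the other hand, genericity in Theorem 1 cannot be replaced by persistency of excitation. A short exciting experiment followed by a long rest can be erased with a budget independent of $T$. For $s=0$, the result of [1] needs neither genericity nor controllability.

## IV. Channel-Attacked Scenario

We now let the adversary alter up to $k$ channels at every time step, offline and online. Unlike in [1], the attacked channels may change with time. Proposition 1 shows that no offline channel can be surrendered permanently. We therefore assume that each channel is altered at most $s$ times in the offline record. There is no such restriction online.

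### A. A brute force algorithm

Define the *width* of a signal by $\omega(v)=\max_t\|v(t)\|_0$, and let $v_i$ denote its $i$th channel. The reconstruction problem becomes

$$\begin{aligned}\text{find}\quad&\mathscr B'\in\mathscr M,\quad\tilde w_d\in\mathscr B'|_T,\quad\tilde w\in\mathscr B'|_L\\ \text{s.t.}\quad&\omega(w_d-\tilde w_d)\le k,\quad\omega(w-\tilde w)\le k,\\&\|(w_d-\tilde w_d)_i\|_0\le s\quad\text{for all }i\in[q].\end{aligned}\tag{7}$$

Algorithm 1 solves (7) when it enumerates the supports allowed by these constraints.

### B. Performance analysis

**Condition 3.** Every nonzero $v\in\mathscr B|_L$ satisfies $\omega(v)>2k$.

This condition is necessary even with a known plant, because a signal of width at most $2k$ is a difference of two admissible online attacks. It is inherited by all longer trajectories. It also implies

$$2k<p.\tag{8}$$

Indeed, since $mL<mL+n$, some nonzero element of $\mathscr B|_L$ vanishes on $m$ given channels.

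Let $\nu\le n$ be the controllability index, that is, the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$.

**Definition 1 (Pulse).** A *pulse* is a plant trajectory of length $\nu+1$ with $x(1)=x(\nu+2)=0$. The space of pulses is denoted by $\mathscr P$.

There is a feedback $F$ with $(A+BF)^\nu=0$ [22], and the impulse responses of the closed loop are pulses. By Lemma 1.3, every finite plant trajectory is therefore a restriction of a sum of shifted pulses.

**Condition 4.** Every nonzero pulse has width greater than $4k$.

**Condition 5.** Every nonzero pulse has at most $2(\nu+1)/q$ zero entries.

Put

$$H=2L+\nu+1,\qquad c=(N+1)(H+n).$$

Let $W_t=[t,t+H-1]\subseteq[T]$. For $E\subseteq[q]\times[T]$, let $E_t$ be the part of $E$ in $W_t$, shifted to start at time one. Given $\mathscr B'$ and $E$, call $t$ *consistent* if $\bar w_d|_{W_t}\in\mathscr B'|_H+\mathbb R^{E_t}$. Call it *good* if

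$$\mathscr B|_H\subseteq\mathscr B'|_H+\mathbb R^{E_t}.\tag{9}$$

**Lemma 5.** *For generic $\bar w_d$, every $\mathscr B'\in\mathscr M$, and every $E$, at most $N(H+n)$ times are consistent but not good.*

*Proof.* Otherwise, $N+1$ such times are congruent modulo $H+n$. By Lemma 1.3, restriction to their windows maps $\mathscr B|_T$ onto $(\mathscr B|_H)^{N+1}$. On each window, consistency confines the record to a proper subspace of $\mathscr B|_H$. Hence $\bar w_d$ lies in a subspace of codimension at least $N+1$ that depends on the $N$ parameters of $\mathscr B'$. Lemma 2 applies. ∎

**Lemma 6.** *Suppose that Condition 3 holds, that $E$ has at most $2k$ elements at each time, and that $t$ is good. Let*

$$\mathscr P'=\{g':(0_L,g',0_L)\in\mathscr B'|_H\},$$

*where $0_L$ denotes $L$ zero samples. There is a linear bijection $\phi_t:\mathscr P'\to\mathscr P$ such that $\phi_t(g')$ and $g'$ differ at position $(i,j)$ only if $(i,t+L+j-1)\in E$. Moreover, $\mathscr P'\subseteq\mathscr P$ implies $\mathscr B'=\mathscr B$.*

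*Proof.* Consider a subwindow of $W_t$ of length $h\ge L$, and let $E'$ be the part of $E$ in it. By (9) and Lemma 1.3, $\mathscr B|_h\subseteq\mathscr B'|_h+\mathbb R^{E'}$. Condition 3 gives $\mathscr B|_h\cap\mathbb R^{E'}=\{0\}$. Comparing dimensions with (2), we obtain

$$\mathscr B|_h\oplus\mathbb R^{E'}=\mathscr B'|_h\oplus\mathbb R^{E'},\qquad\dim\mathscr B'|_h=mh+n.\tag{10}$$

In particular, the parametrizations (1) of both $\mathscr B|_L$ and $\mathscr B'|_L$ are injective. In either system, $L$ zero samples thus force the state and input to vanish there. So $\mathscr P$ consists of the $g$ with $(0_L,g,0_L)\in\mathscr B|_H$, and the elements of $\mathscr P'$ start and end in the zero state of $\mathscr B'$.

For $h=H$, (10) gives a linear bijection $v'\mapsto v$ from $\mathscr B'|_H$ to $\mathscr B|_H$ with $v-v'\in\mathbb R^{E_t}$. For $h=L$, it shows that $v$ vanishes on a subwindow of length $L$ if and only if $v'$ does. The bijection therefore restricts to the required $\phi_t$.

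If $\mathscr P'\subseteq\mathscr P$, the two spaces are equal by dimension. All sums of shifted pulses are then trajectories of $\mathscr B'$. Hence $\mathscr B\subseteq\mathscr B'$, and Lemma 1.2 gives equality. ∎

**Theorem 2.** *Suppose that Condition 3 holds and that $\bar w_d$ is generic. Assume one of the following:*

*(a) Condition 4 holds and $2s\le T-c$;*

*(b) Condition 5 holds and $4s\le T-c$.*

*Then, for every $\bar w\in\mathscr B|_L$ and every admissible attack, the only solution of (7) is $(\mathscr B,\bar w_d,\bar w)$.*

*Proof.* Let $E$ be the support of $\tilde w_d-\bar w_d$. It has at most $2k$ elements at each time and at most $2s$ in each channel. All $T-H+1$ starting times are consistent. By Lemma 5, the number $G$ of good times exceeds $T-c$.

Fix $g'\in\mathscr P'$ and put $g_t=\phi_t(g')$ for good $t$. By Lemma 6, $\omega(g_t-g')\le2k$, and

$$\text{at any fixed position, } g_t\text{ differs from }g'\text{ for at most }2s\text{ good times }t.\tag{11}$$

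We show that $g_t$ does not depend on $t$.

In case (a), $g_t-g_{t'}$ is a pulse of width at most $4k$, so it is zero.

In case (b), let $g^1,\dots,g^\lambda$ be the distinct values of $g_t$. Let $S_a$ be the set of positions at which $g^a$ agrees with $g'$. By (8) and Condition 5,

$$|S_a|\ge(q-2k)(\nu+1)\ge2(\nu+1),\qquad|S_a\cap S_b|\le\frac{2(\nu+1)}q\quad(a\ne b).$$

Any $q$ of these sets would cover at least

$$2q(\nu+1)-\binom q2\frac{2(\nu+1)}q=(q+1)(\nu+1)$$

positions. Only $q(\nu+1)$ positions exist, so $\lambda<q$. The same two bounds now show that each $S_a$ contains a position that lies in no other $S_b$. Applying (11) there, we find that $g_t=g^a$ for at least $G-2s>G/2$ good times. This holds for every $a$, so $\lambda=1$.

In both cases $G>2s$. By (11), the common value of $g_t$ agrees with $g'$ at every position. Thus $\mathscr P'\subseteq\mathscr P$, and Lemma 6 gives $\mathscr B'=\mathscr B$. Finally, $\tilde w_d-\bar w_d$ and $\tilde w-\bar w$ are plant trajectories of width at most $2k$. They vanish by Condition 3. ∎

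The next result shows that the fraction $1/2$ can never be exceeded, and that $1/4$ cannot be exceeded when $4k\ge q$.

**Proposition 2.** *Suppose that Condition 3 holds with $k\ge1$. Assume either that $2s>T-m-n$, or that $4k\ge q$ and $4s\ge T$. For every $\bar w_d\in\mathscr B|_T$, there are an online trajectory and an admissible attack for which (7) has a solution with $\tilde w\ne\bar w$.*

*Proof.* The first case follows from the proof of Proposition 1, which uses only one channel.

In the second case, split the channels into sets $J_1,J_2$ of size at most $2k$. Let $\Sigma$ be diagonal, with entries $1$ on $J_1$ and $-1$ on $J_2$. The map

$$v'(t)=(-1)^t\Sigma v(t)$$

sends $\mathscr B$ bijectively to the system with parameters $(-A,-B,\Sigma C,\Sigma D)$. The difference $v'-v$ is supported on the two rectangles $J_1\times\{\text{odd times}\}$ and $J_2\times\{\text{even times}\}$.

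Color each rectangle as a checkerboard. Each color has at most $k$ entries at each time. Offline, it has at most $\lceil T/4\rceil\le s$ entries in each channel. Replacing $v$ by $v'$ on one color thus gives data that are admissible for both $v$ and $v'$. Do this for $\bar w_d$ and for any $\bar w\ne0$. If $\bar w'=\bar w$, then $\bar w$ vanishes on both rectangles and has width at most $2k$, contrary to Condition 3. ∎

The sign change preserves controllability, all zero patterns, and genericity of the record. Hence the competing plant satisfies the same hypotheses as the true one.

### C. Generic plants

**Proposition 3.** *Let $L\ge n$. For generic $\theta\in\mathbb R^N$, the system $\mathscr B_\theta$ satisfies the standing assumptions. It satisfies Condition 3 if $2k<p$, Condition 4 if $4k<q$ and $n\ge2m^2$, and Condition 5 if $n\ge2mq^2$.*

*Proof.* Select $m+1$ channels at each of $L$ times. The map from $x(1),u(1),\dots,u(L)$ to the selected entries is injective for generic $\theta$ if it is injective for one $\theta$. Take $A=\operatorname{diag}(1,\dots,n)$, $B=0$, and $C=d\mathbf 1^\top$, where $[D\ d]$ is a $q\times(m+1)$ Vandermonde matrix with distinct nodes. Vanishing of the selected entries forces $u(t)=0$ and $\mathbf 1^\top A^{t-1}x(1)=0$ for $t\le L$. Hence $x(1)=0$. Since there are finitely many selections and controllability is generic, the first two claims follow.

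For generic $(A,B)$, we have $\nu=\lceil n/m\rceil$, and $[B,\dots,A^{\nu-2}B]$ has full column rank (it is empty if $\nu=1$). Fix such a pair. The signals $z=(x,u)$ that generate pulses form a space of dimension $m(\nu+1)-n\le2m-1$.

Let $z\ne0$ be such a signal, extended by zero, and let $\tau$ be the first time with $u(\tau)\ne0$. For $1\le j<\nu$,

$$x(\tau+j)=A^{j-1}Bu(\tau)+\dots+Bu(\tau+j-1).$$

These states are linearly independent by the rank property. As $z(\tau)=(0,u(\tau))$, the vectors $z(\tau),\dots,z(\tau+\nu-1)$ are independent as well. In particular, their times lie in $[\nu+1]$.

The $q\nu$ entries of the pulse $[C\ D]z$ at these times are therefore independent linear functions of $(C,D)$. The vanishing of $2m-1$ of them has codimension $2m-1$, whereas normalized signals $z$ have at most $2m-2$ parameters. By Lemma 2, for generic $(C,D)$ every nonzero pulse has at most $2m-2$ zeros at these $\nu$ times. The exceptional set of $\theta$ is semialgebraic and has measure zero, so it lies in a proper algebraic subset.

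If $n\ge2m^2$, then $\nu\ge2m$, so some sample has no zero and the width is $q$. If $n\ge2mq^2$, the total number of zeros is at most $q+2m-2<3q<2(\nu+1)/q$. ∎

Combining Theorem 2, Propositions 2 and 3, and (8) gives the following.

**Corollary 1.** *Consider a generic plant with $L\ge n\ge2mq^2$, a generic record with $T\ge c$, and $k\ge1$. If $2k\ge p$, recovery cannot be guaranteed even with a known model. If $2k<p$, the largest $s$ for which (7) always returns the truth is*

$$s^*=\begin{cases}T/2-O(1),&4k<q,\\ T/4-O(1),&4k\ge q,\end{cases}$$

*where the constants depend only on $q,n,L$.*

For $m\ge p$, the first case covers all $k<p/2$. For large $T$, it permits $kT$ false offline entries, so that every sample of the record is corrupted.

## V. Computationally-Efficient Solutions

### A. Solutions of polynomial cost in the record length

The number of supports in Algorithm 1 can be exponential in $T$. We now fix $q,n,L$ and count arithmetic operations, comparisons, and extractions of real roots of polynomials of bounded degree. A semialgebraic feasibility problem of bounded size then has bounded cost [21].

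Let $M=2(N+1)(2L+2n+1)$. This number is at least $2c$, $2L$, and $2n+2q(n+1)$. If $T<M$, use Algorithm 1. Otherwise, cut $[T]$ into segments with lengths in $[M,2M)$.

**Algorithm 2.**

1. Enumerate all single segments in the entry scenario, or all collections of at most $q$ segments in the channel scenario. For each support on the chosen segments, compute one $\theta$, if any exists, that fits $w_d$ on each of them outside the support.
2. In the entry scenario, accept $\theta$ if the Hamming distances from the segments of $w_d$ to $\mathscr B_\theta$ sum to at most $s$.
3. In the channel scenario, find for each window of length $L$ one trajectory of $\mathscr B_\theta$ that differs from it by a signal of width at most $k$. Accept $\theta$ if these trajectories exist, agree on overlaps, and form a record satisfying the offline constraints of (7).
4. Decode $w$ with an accepted model by enumerating the online supports.

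**Theorem 3.** *Fix $q,n,L$. Algorithm 2 returns $\mathscr B$ and $\bar w$ in $O(T^2)$ operations under the hypotheses of Theorem 1(b), and in $O(T^{q+1})$ operations under those of Theorem 2.*

*Proof.* There are $O(T)$ and $O(T^q)$ candidates, respectively. Each test costs $O(T)$, where membership in $\mathscr B_\theta|_T$ is checked by Lemma 1.1. The true plant passes its test. In the channel scenario, this uses the uniqueness of each window's decoding under Condition 3.

No other model passes. In the entry scenario, an accepted model has a concatenation of $b\le T/M$ trajectories within distance $2s$ of $\bar w_d$. Since $qbn\le T/2$ and $q^2(n+1)\le T/2$, Lemma 4 applies. In the channel scenario, the proof that $\mathscr B'=\mathscr B$ in Theorem 2 uses only the offline constraints.

It remains to show that the plant is a candidate. In the entry scenario, $s<T/2$, so some segment $I$ has fewer than $|I|/2\le|I|-n-q(n+1)$ false entries. For the true support on $I$, Lemmas 3 and 1.2 show that every fitting model equals $\mathscr B$.

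In the channel scenario, each channel $i$ has a segment $I_i$ in which it is correct more than $|I_i|/2\ge c$ times. Take these segments, the true support $E$, and any fitting model $\mathscr B'$. All windows inside the segments are consistent. For each position $(i,j)$, more than $c-H\ge N(H+n)$ windows $W_t\subseteq I_i$ satisfy $(i,t+L+j-1)\notin E$. One of them is good by Lemma 5.

For $g'\in\mathscr P'$, any two pulses $\phi_t(g')$ differ by a pulse of width at most $2k$. After padding with zeros, Condition 3 shows that they coincide. Their common value thus agrees with $g'$ at every position, and Lemma 6 gives $\mathscr B'=\mathscr B$. ∎

The implied constants are large. We do not claim polynomial dependence on $q$, $n$, or $L$.

### B. Extension to noisy data

Suppose that both received signals in the entry scenario also contain additive noise of norm at most $\varepsilon$. Relax (3) by requiring its two residuals to be within Euclidean distance $\varepsilon$ of an $s$-sparse and a $k$-sparse signal, respectively. The truth remains feasible.

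**Theorem 4.** *Suppose that Condition 1 holds, $2s\le T-n-q(n+1)$, and $\bar w_d$ is generic. There are $K,\varepsilon_0>0$, depending on the plant and the true record but not on $\bar w$ or the attack, such that for $\varepsilon\le\varepsilon_0$ every solution of the relaxed problem satisfies*

$$\|\tilde w-\bar w\|\le K\varepsilon(1+\|\bar w\|).$$

*Proof.* For a unit vector $r\in\mathbb R^{q(n+1)}$, let $R_r$ list its values on the $T-n$ windows of a record. Then $\|R_r\|\le\sqrt{n+1}$. When the orthogonal projection of $r$ onto $\mathscr B|_{n+1}$ is nonzero, write it as $\mu\rho$ with $\mu>0$ and $\|\rho\|=1$. For $|E|\le2s$, let $Q$ be the orthogonal projector onto $(R_r\mathbb R^E)^\perp$. Its rank is at least $q(n+1)$.

The resulting pairs $(\rho,Q)$ form a bounded semialgebraic set of dimension less than $q(n+1)$. Its closure $\Gamma$ is compact and has the same dimension. It still consists of unit vectors in $\mathscr B|_{n+1}$ and projectors of rank at least $q(n+1)$. By Lemma 1.4, each equation $QR_\rho v=0$ has codimension at least $q(n+1)$ in $\mathscr B|_T$. Lemma 2 and compactness give

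$$\gamma:=\min_{(\rho,Q)\in\Gamma}\|QR_\rho\bar w_d\|>0.$$

For a feasible solution, $\tilde w_d-\bar w_d=e+\eta$ with $\|e\|_0\le2s$ and $\|\eta\|\le2\varepsilon$. Let $r$ be a unit annihilator of $\mathscr B'|_{n+1}$ with nonzero projection $\mu\rho$. Then

$$0=\mu R_\rho\bar w_d+R_re+R_r\eta.$$

Applying the projector $Q$ for the support of $e$ gives $\mu\le\mu_0:=2\sqrt{n+1}\,\varepsilon/\gamma$. Hence every unit vector of $\mathscr B|_{n+1}$ is within $\mu_0$ of $\mathscr B'|_{n+1}$. If $\mu_0<1$, (2) forces equal dimensions. The same bound then holds with the spaces interchanged, by symmetry of principal angles.

We claim that $\operatorname{dist}(\tilde w,\mathscr B|_L)\le K_1\varepsilon\|\tilde w\|$ for a constant $K_1$ and small $\varepsilon$. If $L>n$, Lemma 1.1 shows that $\mathscr B|_L$ is the kernel of the fixed linear map listing the residuals of all windows with respect to $\mathscr B|_{n+1}$. Each residual of $\tilde w$ has norm at most $\mu_0\|\tilde w\|$, which proves the claim. If $L\le n$, extend vectors of $\mathscr B|_L$ to length $n+1$ by a fixed linear map. This shows that its unit vectors are within $O(\varepsilon)$ of $\mathscr B'|_L$, and we interchange the spaces as before.

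Let $v$ be the point of $\mathscr B|_L$ nearest to $\tilde w$. Then $v-\bar w\in\mathscr B|_L$ is within $2\varepsilon+K_1\varepsilon\|\tilde w\|$ of a $2k$-sparse vector. By Condition 1 and compactness, the unit sphere of $\mathscr B|_L$ has positive distance from the $2k$-sparse vectors. Therefore $\|\tilde w-\bar w\|\le K_2\varepsilon(1+\|\tilde w\|)$ for a constant $K_2$. For $K_2\varepsilon\le1/2$, the result follows with $K=2K_2$. ∎

## VI. Example

Consider the plant

$$w_i(t)=u(t)+i\,u(t-1),\qquad i=1,\dots,q.$$

It has $m=n=\nu=1$, and we take $L=k=1$. A nonzero sample has at most one zero entry, so Conditions 1–3 hold for $q\ge4$. Every pulse is a multiple of $\big((1,\dots,1),(1,2,\dots,q)\big)$. Thus Condition 5 holds, and Condition 4 holds for $q\ge5$. Here $c=10q+15$.

For a generic record of length $T=1000$, the results give the following values.

| Scenario | Meaning of $s$ | Recovery guaranteed | Recovery can fail |
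|---|---|---|---|
| Entry, $q=4$ or $5$ | false entries in total | $s\le499$ | $s\ge500$ |
| Channel, $q=5$ | false entries per channel | $s\le467$ | $s\ge500$ |
| Channel, $q=4$ | false entries per channel | $s\le236$ | $s\ge250$ |

With five channels, each of the 1000 offline samples may contain a false entry, and the plant and both trajectories are still determined exactly.

## VII. Conclusion

For controllable plants of known complexity and generic records, secure data reconstruction does not require attack-free offline data. Under entry attacks, the tolerable number of false offline entries is $T/2-O(1)$. It equals $\lfloor(T-m-n)/2\rfloor$ for long records when $k\ge1$ and no channel is critical. Under moving channel attacks, generic plants of high order with $L\ge n$ tolerate as many simultaneous attacks as with a known model, with critical attack durations $T/2$ and $T/4$ per channel.

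The exact additive constants in the channel scenario remain open. So do the thresholds for uncontrollable plants and algorithms that scale well with the plant dimensions.

## References

[1] J. Yan, I. Markovsky, and J. Lygeros, "Secure data reconstruction: A direct data-driven approach," arXiv:2502.00436, 2025.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, no. 6, pp. 1454–1467, 2014.

[3] Y. H. Chang, Q. Hu, and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853, 2015.

[4] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869, 2019.

[5] Z. Tang, M. Kuijper, M. Chong, I. Mareels, and C. Leckie, "Linear system security: Detection and correction of adversarial attacks in the noise-free case," arXiv:1711.05400, 2017.

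[6] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, vol. 136, 110083, 2022.

[7] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

[8] I. Markovsky and F. Dörfler, "Identifiability in the behavioral setting," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1667–1677, 2023.

[9] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

[10] W. Xu, E.-W. Bai, and M. Cho, "System identification in the presence of outliers and random noises: A compressed sensing approach," *Automatica*, vol. 50, no. 11, pp. 2905–2911, 2014.

[11] J. Kim and J. Lavaei, "System identification from partial observations under adversarial attacks," arXiv:2504.00244, 2025.

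[12] A. K. Ruwanpathirana and H. Tyagi, "RobustLDS: Learning linear dynamical systems under adversarial corruptions," arXiv:2610.11906, 2026.

[13] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," arXiv:2002.01023, 2020.

[14] M. Alsalti, I. Markovsky, V. G. Lopez, and M. A. Müller, "Data-based system representations from irregularly measured data," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[15] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," in *Mathematical Foundations of Computer Science*, 1977, pp. 162–176.

[16] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596, 2015.

[17] M. Ashraphijuo, V. Aggarwal, and X. Wang, "On deterministic sampling patterns for robust low-rank matrix completion," arXiv:1712.01628, 2017.

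[18] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[19] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inf. Theory*, vol. 8, pp. 203–207, 1962.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[22] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
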